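\documentclass[aps,pre,onecolumn,amssymb,amsmath]{revtex4-1}
\usepackage{bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{The nonzero spectrum of Borel and infinite-mean random networks and the onset of its $\delta$-peaks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral density of random networks with Borel degrees has been conjectured to develop power-law tails as the mean degree $c$ grows. We prove that, for unweighted networks, it collapses onto the origin, because only a fraction $\sim 3(4c)^{-1/3}$ of the eigenvalues is nonzero. We then determine how these eigenvalues are distributed. For the unweighted configuration model with degree exponent $1<\tau<2$, with or without a growing exponential cutoff, the nonzero eigenvalues converge without any rescaling to a law that depends only on $\tau$. This law has full support, and its mass beyond $R$ decays as $R^{-2(\tau-1)/(3-\tau)}$. Although $\delta$-peaks are dense in the spectrum at every finite $c$, the limit law has finitely many. They lie exactly at the nonzero eigenvalues of trees with fewer than $1/(2-\tau)$ nodes. New peaks thus appear at each $\tau=2-1/n$, and we compute the essential singularity with which their weights set in. Borel networks sit exactly at the first of these transitions.
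\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of the adjacency matrix carry information about the structure of a network and about the linear processes that run on it. For the configuration model, their distribution is known to take two different forms. At finite mean degree $c$, it follows from resolvent equations on a random tree \cite{Rogers,BL}. If all degrees occur, it has a $\delta$-peak at every eigenvalue of every finite tree, and these numbers are dense in the real line \cite{Salez15}. When $c\to\infty$ and the degrees are of order $c$, the eigenvalues grow like $\sqrt c$. Their rescaled law is then the free multiplicative convolution of the semicircle law with the law of the rescaled degrees \cite{Dembo,MS,SM}.

Metz and Silva \cite{MS} introduced an example that fits neither description. The Borel degree distribution has all its moments finite, but its variance grows like $c^3$. Numerical results up to $c=40$ showed persistent $\delta$-peaks and an emerging power law. This led them to conjecture that, whenever the degree variance grows like $c^\alpha$ with $\alpha>2$, the limiting spectral density decays as $|\lambda|^{-\beta}$ with $3<\beta<5$.

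We will see that almost all eigenvalues of a Borel network with large $c$ are exactly zero. This raises a different question: \emph{how many eigenvalues are nonzero, what is their distribution, and which $\delta$-peaks keep a finite share of them?}

In this work we answer this question for unweighted networks whose degrees behave like a power law $k^{-\tau}$ with $1<\tau<2$, in the sense of section \ref{model}. Borel networks correspond to $\tau=3/2$. We find the rank of the adjacency matrix and prove that the unscaled nonzero eigenvalues obey a universal law, whose tail we compute. Our main result is that $\lambda\neq0$ is a $\delta$-peak of this law if and only if it is an eigenvalue of a tree with fewer than $1/(2-\tau)$ nodes. Each peak is born in a transition of infinite order. The proof rests on a sum rule that comes from the scale invariance of the degrees.

We build on two results for finite mean degree: the rank formula of Bordenave, Lelarge and Salez \cite{BLS} (see also \cite{HMZ}) and the formula of Salez for the weight of a $\delta$-peak \cite{Salez20}. Salez used the latter to show that Galton--Watson trees with bounded degrees and no leaves have finitely many peaks. His argument is isoperimetric and does not apply to our networks, where leaves are abundant.

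Less is known for infinite mean. Catanzaro, Hazra and Garlaschelli \cite{CHG} studied the leading eigenvalues of the multi-scale model of \cite{GLG} and left its bulk spectrum open. Our limit law covers that model too. For a related model, Andreis \emph{et al.} \cite{Andreis} proved that components other than the giant have at most $1/(2-\tau)$ nodes. The same number governs our peaks, although their theorem does not concern spectra. Finally, our tail formula has a counterpart in free probability, due to Ko{\l}odziejek and Szpojankowski \cite{KS}.

The next section defines the nonzero spectrum and states the known results that we use. Section \ref{model} introduces the degree sequences. We construct the limit law in section \ref{limit}, study its tails in section \ref{tails}, and classify its $\delta$-peaks in section \ref{peaks}. Section \ref{final} contains some concluding remarks.

\section{The nonzero spectrum of the adjacency matrix}

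Let $\bm C$ be the $N\times N$ adjacency matrix of an undirected network with unit couplings, and let $\lambda_1,\dots,\lambda_N$ be its eigenvalues. The matrix studied in \cite{MS} is $\bm C/\sqrt c$. We work with the measure
\begin{equation}
\mathcal N_{\bm C}=\sum_{j:\,\lambda_j\neq0}\delta_{\lambda_j},
\end{equation}
whose total mass is the rank of $\bm C$.

For a finite signed measure $m$, set $\|m\|=\sup_I|m(I)|$, where $I$ runs over the open and closed half-lines that do not contain the origin. The finite positive measures on $\mathbb R\setminus\{0\}$ are complete in this norm. Convergence in it implies weak convergence, convergence of the total mass, and uniform convergence of the atoms, since $|m(\{\lambda\})|\le2\|m\|$ for $\lambda\ne0$. If $\bm C'$ results from deleting $r$ nodes, Cauchy interlacing gives
\begin{equation}
\|\mathcal N_{\bm C}-\mathcal N_{\bm C'}\|\le r. \label{interlace}
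\end{equation}
Deleting isolated nodes does not change $\mathcal N_{\bm C}$.

Let $p$ be a degree distribution with finite positive mean and generating function $f$. In the associated Galton--Watson tree, the offspring generating function is $f$ at the root $o$ and $f'/f'(1)$ elsewhere. The adjacency operator of this tree is almost surely essentially self-adjoint \cite{Salez20}. We denote by $\mu_p$ its expected spectral measure at $o$, which is symmetric. We use three known facts.

(F1) If the empirical degree distribution of a configuration model converges to $p$, together with its mean, then the network converges locally in probability to this tree \cite{Hofstad}. Consequently the distribution function of its eigenvalues converges uniformly, in probability, to that of $\mu_p$ (\cite{BL,ATV}; see Theorem 1 of \cite{Salez20}). Self-edges and multi-edges touch $o(N)$ nodes, so by Eq.~(\ref{interlace}) they may be kept or erased. For independent degrees of finite variance, one may also condition on their absence, as in \cite{MS}.

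(F2) If $p$ has finite variance, then by Theorem 2 of \cite{BLS}
\begin{equation}
1-\mu_p(\{0\})=\min_{0\le x\le1}\left[2-f(1-x)-f(1-\bar x)-f'(1)x\bar x\right],\qquad \bar x=\frac{f'(1-x)}{f'(1)}. \label{bls}
\end{equation}

(F3) Fix $\lambda\in\mathbb R$. Let $S$ be the set of nodes at which some square-summable eigenvector with eigenvalue $\lambda$ is nonzero. Let $\partial S$ be the set of nodes outside $S$ with a neighbour in $S$, and let $\deg_S o$ be the number of neighbours of $o$ in $S$. By Theorem 2 of \cite{Salez20}, the connected components of $S$ are almost surely finite trees with eigenvalue $\lambda$, and
\begin{equation}
\mu_p(\{\lambda\})=\Prob(o\in S)-\tfrac12\E\left[\deg_S o\,;\,o\in S\right]-\Prob(o\in\partial S). \label{salez}
\end{equation}

\section{The configuration model with a diverging mean degree} \label{model}

In the configuration model, node $i$ carries $K_i$ stubs, and the $L=\sum_iK_i$ stubs are paired uniformly at random. Self-edges and multi-edges may be either kept or erased. Throughout the paper,
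\begin{equation}
a=\tau-1\in(0,1),\qquad b=1-a,\qquad \nu=\frac a{2-a},\qquad \Psi(s)=\frac{s^a}{a}.
\end{equation}
We say that degree sequences have \emph{index} $a$ as $N\to\infty$ if there is a scale $D\to\infty$ such that $M=L/D^2\to\infty$ and
\begin{equation}
\frac1M\sum_{i=1}^N\left(1-e^{-sK_i/D}\right)\longrightarrow\Psi(s)\qquad\text{for every } s>0. \label{index}
\end{equation}
Informally, there are about $M$ nodes with degree of order $D$, and each of them has a bounded number of neighbours of the same kind.

To treat the limit $c\to\infty$ taken after $N\to\infty$, we say that a family of degree distributions with means $c\to\infty$ has index $a$ if, for some constant $B>0$,
\begin{equation}
\sum_kp_k\left(1-e^{-tk}\right)\sim Bt^a \label{family}
\end{equation}
whenever $tc^{1/(2-a)}$ tends to a positive constant. The corresponding scales are
\begin{equation}
D=\left(\frac c{aB}\right)^{1/(2-a)},\qquad \phi_c=\frac c{D^2}=(aB)^{1+\nu}c^{-\nu},
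\end{equation}
where $\phi_c$ plays the role of $M/N$.

\begin{table}[ht]
\centering
\begin{tabular}{c c c c c}
\hline\hline
 & $p_k$ & index & $B$ & $\alpha$\\
\hline
Borel & $\frac{1}{k!}e^{-k(1-1/c)}[k(1-1/c)]^{k-1}$ & $1/2$ & $\sqrt2$ & $3$\\[1ex]
Power law with cutoff & $\propto k^{-1-a}e^{-k/k_0}$, $k_0\to\infty$ & $a$ & $\frac{\Gamma(b)}{a\zeta(1+a)}$ & $1+1/b$\\[1ex]
\hline
\end{tabular}
\caption{Two families that fulfil Eq.~(\ref{family}). Both are supported on $k\ge1$, and their variances are of order $c^\alpha$.}
\label{examples}
\end{table}

Table \ref{examples} gives two examples. The Borel generating function obeys $f(z)=z\exp[(1-1/c)(f(z)-1)]$, so $\xi=1-f(e^{-t})$ solves
\begin{equation}
t=\frac\xi c+\frac{\xi^2}2+\frac{\xi^3}3+\cdots .
\end{equation}
Hence $\xi\sim\sqrt{2t}$ for $c^{-2}\ll t\ll1$, a range that includes $t$ of order $c^{-2/3}$. For the second family, the mean is of order $k_0^b$ and the variance of order $k_0^{1+b}$. A Riemann sum gives Eq.~(\ref{family}) for $k_0^{-1}\ll t\ll1$, which again includes the required range. This family realizes every exponent $\alpha>2$.

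\section{The limit law of the nonzero eigenvalues} \label{limit}

\noindent{\bf Theorem 1.} {\it For each $0<a<1$ there is a symmetric probability measure $\rho_a$ on $\mathbb R\setminus\{0\}$ with the following properties. For every configuration model whose degree sequences have index $a$,
\begin{equation}
\left\|M^{-1}\mathcal N_{\bm C}-\nu^{-1}\rho_a\right\|\longrightarrow0\quad\text{in probability}. \label{main1}
\end{equation}
For every family of degree distributions of index $a$,
\begin{equation}
\left\|\phi_c^{-1}\mu_p-\nu^{-1}\rho_a\right\|\longrightarrow0\quad\text{as } c\to\infty. \label{main2}
\end{equation}}

Thus the rank is asymptotic to $M/\nu$, and the distribution function of the nonzero eigenvalues converges uniformly to that of $\rho_a$. Fact (F1) cannot be applied directly, because a typical node is adjacent to hubs of diverging degree. As is customary for heavy-tailed matrices, we truncate first. The truncation below leads to an explicit degree distribution, which we will use again in the later sections.

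\subsection{Pruned networks}

For $s>0$ and $d\ge1$, define
\begin{equation}
\omega_s(dx)=\frac{e^{-sx}x^{-1-a}}{\Gamma(b)}\,dx\quad(x>0),\qquad
\Psi_d(s)=\int x^d\omega_s(dx)=(b)_{d-1}s^{a-d},
\end{equation}
where $(b)_j=b(b+1)\cdots(b+j-1)$. Note that $\Psi_d=(-1)^{d-1}\Psi^{(d)}$. Now fix $0<s<1$ and put
\begin{equation}
\theta=s^{-b},\qquad Z=\Psi(s+\theta)-\Psi(s),\qquad \pi_d=\frac{\theta^d\Psi_d(s+\theta)}{Z\,d!}\quad(d\ge1). \label{pi}
\end{equation}
By Taylor's formula, $\pi$ is a probability distribution, and it has an exponential tail. From now on $f$ denotes its generating function, which satisfies
\begin{equation}
Z[1-f(1-y)]=\Psi(s+\theta y)-\Psi(s),\qquad Zf^{(d)}(1-y)=\theta^d\Psi_d(s+\theta y),\qquad Zf'(1)=\theta^2. \label{gf}
\end{equation}
Let $m_s$ be the restriction of $Z\mu_\pi$ to $\mathbb R\setminus\{0\}$. We claim that, for degree sequences of index $a$,
\begin{equation}
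\left\|M^{-1}\mathcal N_{\bm C}-m_s\right\|\le\Psi(s)+o(1). \label{prune}
\end{equation}
Here and in the rest of this section, asymptotic statements about random quantities hold in probability.

Set $x_i=K_i/D$ and keep each node $i$ independently with probability $e^{-sx_i}$. The number of deleted nodes has a variance no larger than its mean, so by Eq.~(\ref{index}) it is asymptotic to $M\Psi(s)$.

The functions in Eq.~(\ref{index}) are concave, so their derivatives converge as well. By the continuity theorem for Laplace transforms, $M^{-1}\sum_ix_ie^{-sx_i}\delta_{x_i}$ converges weakly to $x\,\omega_s(dx)$. For bounded continuous $\varphi$ on $[0,\infty)$, it follows that
\begin{equation}
\frac1M\sum_{i\ \rm kept}x_i\varphi(x_i)\longrightarrow\int x\varphi(x)\,\omega_s(dx), \label{lln}
\end{equation}
because the variance of the left side is $O(M^{-2}\sum_ix_ie^{-sx_i/2})=O(1/M)$. In particular, the kept nodes carry $L'\sim\theta MD$ stubs.

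Condition on the kept nodes, and call a stub \emph{internal} if both it and its partner belong to kept nodes. The number $L''$ of internal stubs obeys
\begin{equation}
\E L''=\frac{L'(L'-1)}{L-1},\qquad \E[L''(L''-2)]=\frac{L'(L'-1)(L'-2)(L'-3)}{(L-1)(L-3)},
\end{equation}
so $L''\sim\theta^2M$ by Chebyshev's inequality. Given $L''$, the internal stubs form a uniform subset of the $L'$ kept stubs. Given this subset, they are paired uniformly. The pruned network is therefore a configuration model, conditionally on its degrees.

To find these degrees, compare the internal stubs with a sample that contains each kept stub independently with probability $\theta/D$. Both sets can be realized as initial segments of one random ordering, and then they differ in $o(M)$ stubs. In the sample, the degrees are independent binomial variables. The total variation distance between ${\rm Bin}(K-1,q)$ and ${\rm Poisson}(Kq)$ is at most $2q$ for all $K\geq1$. Hence a kept node $i$ has degree $d\ge1$ with probability
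\begin{equation}
\frac{\theta x_i}d\,\Prob\left[{\rm Bin}(K_i-1,\theta/D)=d-1\right]=\frac{\theta x_i}d\left[\frac{(\theta x_i)^{d-1}e^{-\theta x_i}}{(d-1)!}+O(1/D)\right],
\end{equation}
uniformly in $i$. By Eq.~(\ref{lln}) and Chebyshev's inequality, the number of nodes of degree $d$ is asymptotic to $MZ\pi_d$, both in the sample and in the pruned network.

At most $L''/d$ nodes have degree larger than $d$. The pruned network thus has $\sim MZ$ non-isolated nodes. Their degree distribution tends to $\pi$, and their mean degree tends to $\theta^2/Z=f'(1)$. Applying (F1) to these nodes and Eq.~(\ref{interlace}) to the deleted ones proves Eq.~(\ref{prune}).

\subsection{Removing the truncation}

Take any family of index $a$ and any sequence $c\to\infty$. For each $c$, choose a degree sequence with $N\gg1/\phi_c$, with mean asymptotic to $c$, and with empirical distribution within $o(\phi_c)$ of $p$ in total variation. These degree sequences have index $a$, with $M\sim N\phi_c$. By (F1), we can take $N$ so large that also $\|N^{-1}\mathcal N_{\bm C}-\mu_p\|=o(\phi_c)$. Hence Eq.~(\ref{main2}) follows from Eq.~(\ref{main1}).

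This construction also shows that degree sequences of index $a$ exist. Applying Eq.~(\ref{prune}) to one of them gives $\|m_s-m_{s'}\|\le\Psi(s)+\Psi(s')$. Therefore $m_s$ has a limit $m$ as $s\to0$, and
\begin{equation}
\|m-m_s\|\le s^a/a. \label{rate}
\end{equation}
The measure $m$ is symmetric and depends only on $a$. By Eq.~(\ref{prune}), $M^{-1}\mathcal N_{\bm C}\to m$ for all degree sequences of index $a$.

It remains to compute the mass of $m$. We insert Eq.~(\ref{gf}) in Eq.~(\ref{bls}) and set $U=s+\theta x$, so that $\theta\bar x=U^{-b}$. This yields
\begin{equation}
m_s(\mathbb R)=\min_{s\le U\le s+\theta}\left[\Psi(U)+\Psi(s+U^{-b})-2\Psi(s)-(U-s)U^{-b}\right].
\end{equation}
Since $\Psi$ is subadditive and $sU^{-b}\le s^a$, the bracket equals $(bU^a+U^{-ab})/a+O(s^a)$, uniformly in $U$. The leading term is smallest at $U=1$, where it equals $1/\nu$. Setting $\rho_a=\nu m$ completes the proof of Theorem 1.

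\subsection{Borel random graphs}

For Borel degrees, $\nu=1/3$ and $\phi_c=(4c)^{-1/3}$. The fraction of nonzero eigenvalues is therefore
\begin{equation}
1-\mu_p(\{0\})\sim3\,(4c)^{-1/3},
\end{equation}
and their distribution tends to $\rho_{1/2}$.

For both families of table \ref{examples}, the full spectral density tends to $\delta(\lambda)$, however the matrix is normalized. The conjecture of \cite{MS} thus has a counterexample for every $\alpha>2$. The moment identities of \cite{MS} are exact at finite $c$, but the moments are carried by a vanishing fraction of the eigenvalues and do not pass to the limit.

\subsection{Infinite-mean random graphs}

Theorem 1 extends to random degrees for which the index condition holds in probability. One conditions on the degrees along almost surely convergent subsequences, noting that rational $s$ suffice in Eq.~(\ref{index}). We give two examples without a cutoff.

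First, let the degrees be independent with $\Prob(K>k)\sim Bk^{-a}/\Gamma(b)$, adding one stub if $L$ is odd. Then $\E(1-e^{-tK})\sim Bt^a$, and $L/N^{1/a}$ converges in law to a positive stable variable. Put $D_0=N^{b/[a(2-a)]}$. Chebyshev's inequality gives
\begin{equation}
\frac{D_0^a}{N}\sum_i\left(1-e^{-sK_i/D_0}\right)\longrightarrow Bs^a, \label{iid}
\end{equation}
locally uniformly in $s$ by monotonicity. For $D=(L/aBN)^{1/(2-a)}$, the ratio $D/D_0$ is tight in $(0,\infty)$, so Eq.~(\ref{index}) holds. The nonzero eigenvalues follow $\rho_a$, and
\begin{equation}
{\rm rank}\,\bm C\sim\nu^{-1}(aBN)^{1+\nu}L^{-\nu},
\end{equation}
which is of order $N^{1/(3-\tau)}$.

Second, consider the multi-scale model \cite{GLG,CHG}. The nodes have independent weights with $\Prob(y_i>y)=y^{-a}$ for $y\ge1$. Each pair is linked independently with probability $1-\exp(-\varepsilon y_iy_j)$, where $\varepsilon=N^{-1/a}$. Put $Y=\sum_iy_i$. The model is obtained by drawing a Poisson number of edges with mean $\varepsilon Y^2/2$, choosing each endpoint independently with probabilities $y_i/Y$, and erasing self-edges and repetitions. Given the degrees $K_i$ before erasure, this is a configuration model.

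Let $\ell_i=\varepsilon Yy_i$ and $D=\varepsilon Y[a\Gamma(b)N\varepsilon]^{-1/(2-a)}$. Since $L\sim\varepsilon Y^2$, we have $M\sim[a\Gamma(b)]^{1+\nu}N^{1/(2-a)}$. Equation (\ref{iid}) for the weights, with $B=\Gamma(b)$, shows that Eq.~(\ref{index}) holds with $\ell_i$ in place of $K_i$. Given the weights, $\E e^{-tK_i}=\exp[-t\ell_i(1+O(t))]$ uniformly in $i$. Adding an edge $ij$ changes $\sum_le^{-tK_l}$ by at most $t(e^{-tK_i}+e^{-tK_j})$. For $t=s/D$, the Poincar\'e inequality for Poisson processes \cite{LP} then gives
\begin{equation}
{\rm Var}\sum_ie^{-tK_i}\le2t^2\sum_i\ell_i\,\E e^{-2tK_i}\le2t\sum_i\left(1-e^{-t\ell_i}\right)=o(M).
\end{equation}
Hence the degrees have index $a$. The nonzero eigenvalues again follow $\rho_a$, and the rank is asymptotic to $\nu^{-1}[a\Gamma(b)]^{1+\nu}N^{1/(2-a)}$.

\section{The tails and the support of the limit law} \label{tails}

\noindent{\bf Theorem 2.} {\it For $0<a<1$, the measure $\rho_a$ gives positive mass to every open interval, and
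\begin{equation}
\rho_a(|\lambda|>R)\sim\frac{\sin\pi\nu}{\pi}\,\Gamma(a)^{1+\nu}R^{-2\nu}\qquad(R\to\infty). \label{tail}
\end{equation}}

This is the integrated form of a power law with exponent $\beta=1+2\nu=(\tau+1)/(3-\tau)$. At $\tau=2$ it meets the exponent $2\tau-1$ of scale-free networks with finite mean degree \cite{Doro}. For Borel networks $\beta=5/3$, and the right side of Eq.~(\ref{tail}) is $\frac{\sqrt3}{2}\pi^{-1/3}R^{-2/3}$. The exponent $\nu$, with a prefactor of the same form, appears in \cite{KS} for the free multiplicative square of a law with tail index $a$. The proof below explains the agreement: the self-energies concentrate when the spectral parameter is large.

By Eq.~(\ref{pi}), $Z$ times the law of the tree associated with $\pi$ has the following description. The root receives a mark distributed according to $\omega_s$. The marks of the children of a node with mark $x$ form a Poisson process of intensity $xy\,\omega_s(dy)$, whose total mass is $x\theta$. Isolated roots are discarded.

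For a rooted tree with spectral measure $\mu$, let $X(t)=\int t(t^2+\lambda^2)^{-1}\mu(d\lambda)\in(0,1/t]$. On the imaginary axis, the resolvent equation \cite{BL,BLS} reads
\begin{equation}
X=\frac1{t+Q},\qquad Q=\sum_{j}X_j, \label{cavity}
\end{equation}
where the sum runs over the subtrees of the children. Write $Q_x$ for this sum at a node with mark $x$, and put $h=\theta\,\E X_j$. Then
\begin{equation}
h=\int\E\left[\frac1{t+Q_x}\right]x\,\omega_s(dx),\qquad
H_s(t)\equiv\int\frac{\lambda^2\,m_s(d\lambda)}{\lambda^2+t^2}=\int\E\left[\frac{Q_x}{t+Q_x}\right]\omega_s(dx).
\end{equation}
The variable $Q_x$ is compound Poisson, with mean $xh$ and variance at most $xh/t$. It follows that
\begin{equation}
0\le\E\frac1{t+Q_x}-\frac1{t+xh}=\E\frac{(Q_x-xh)^2}{(t+Q_x)(t+xh)^2}\le\frac{xh}{t^2(t+xh)^2}.
\end{equation}
With $J=\int x(t+xh)^{-1}\omega_s(dx)$, we obtain
\begin{equation}
J\le h\le(1+t^{-2})J,\qquad(1-t^{-2})\,hJ\le H_s(t)\le hJ. \label{sandwich}
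\end{equation}

Dropping the factor $e^{-sx}$ gives $J\le\Gamma(a)t^{-a}h^{-b}$. At fixed $t$, the number $h$ is therefore bounded above uniformly in $s$. The inequality $h\ge J$ then bounds it away from zero. Let $s\to0$ along a sequence for which $h\to h_0$. By dominated convergence $J\to\Gamma(a)t^{-a}h_0^{-b}$, so $h_0^{2-a}=\Gamma(a)t^{-a}[1+O(t^{-2})]$. Equations (\ref{rate}) and (\ref{sandwich}) now give
\begin{equation}
\int\frac{\lambda^2\,m(d\lambda)}{\lambda^2+t^2}=\Gamma(a)^{1+\nu}t^{-2\nu}\left[1+O(t^{-2})\right]\qquad(t\to\infty).
\end{equation}

The left side equals $t^2\int_0^\infty F(y)(y+t^2)^{-2}dy$, with $F(y)=m(\lambda^2>y)$. For monotone $F$ and $0<\nu<1$, the relation $\int_0^\infty F(y)(y+v)^{-2}dy\sim Cv^{-1-\nu}$ implies $F(y)\sim Cy^{-\nu}\sin(\pi\nu)/(\pi\nu)$. This is Karamata's theorem combined with the monotone density theorem (Theorems 1.7.4 and 1.7.2 of \cite{BGT}). Since $\rho_a=\nu m$, Eq.~(\ref{tail}) follows.

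We turn to the support. Tree eigenvalues are dense in $\mathbb R$ \cite{Salez15}. Given an open interval, we can thus choose a finite rooted tree $T$ and a continuous $\varphi\ge0$, compactly supported in the interval and away from zero, whose integral against the spectral measure of $T$ is positive.

Consider the event that the root has its mark in $[\delta,2\delta]$, and that its connected cluster of nodes with such marks is isomorphic to $T$. For fixed $\delta>0$, the measure of this event is bounded below uniformly in $s<1$. Given the cluster and its marks, the remaining children form Poisson processes with unconditioned subtrees. The sum $\Sigma$ of their values $X_j(1)$ has mean at most $2\delta|T|h_*$, where $h_*$ is the uniform bound on $h$ at $t=1$. Hence $\Sigma\le4\delta|T|h_*$ with conditional probability at least $1/2$.

For $1\le t\le2$ we have $X_j(t)\le2X_j(1)$, and the map $Q\mapsto1/(t+Q)$ is $1$-Lipschitz. The function $X(t)$ at the root therefore differs from that of $T$ by at most $2\Sigma$ on $[1,2]$. For symmetric probability measures, convergence of $X$ on an interval implies weak convergence, by Vitali's theorem. Choosing $\delta$ small, we conclude that $\int\varphi\,dm_s$ is bounded below uniformly in $s$. Thus $\int\varphi\,dm>0$, which completes the proof.

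\section{The $\delta$-peaks of the limit law} \label{peaks}

Let $n(\lambda)$ be the smallest number of nodes of a tree with eigenvalue $\lambda$, with $n(\lambda)=\infty$ if there is no such tree. This is the tree-complexity of \cite{Salez20}. For a tree $T$ with $k\ge2$ nodes and degrees $d_v$, define
\begin{equation}
W(T)=\frac1{|{\rm Aut}\,T|}\prod_{v\in T}(b)_{d_v-1},\qquad \gamma_k=2(k-1)-ak.
\end{equation}
Let $A_\lambda$ be the sum of $W(T)$ over the unlabelled trees with $n(\lambda)$ nodes and eigenvalue $\lambda$.

\medskip
\noindent{\bf Theorem 3.} {\it Let $0<a<1$, $\lambda\neq0$ and $n=n(\lambda)$. Then
\begin{equation}
\rho_a(\{\lambda\})>0\quad\Longleftrightarrow\quad n<\frac1{1-a}. \label{criterion}
\end{equation}
If $\lambda$ is fixed with $n<\infty$, and $\epsilon=1-n(1-a)$ decreases to zero, then
\begin{equation}
\rho_a(\{\lambda\})\sim\frac{\epsilon}{n-1}\,q_\lambda^{\,\nu/\epsilon},\qquad q_\lambda=\gamma_nA_\lambda, \label{onset}
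\end{equation}
where $q_\lambda$ depends on $a$ and tends to a limit in $(0,1/n]$.}
\medskip

Table \ref{thresholds} lists the first peaks. The inequality in Eq.~(\ref{criterion}) is strict, so $\rho_{1/2}$ has no atoms. In Borel networks, the largest $\delta$-peak away from the origin therefore has weight $o(c^{-1/3})$. For any $3/2<\tau<2$, by contrast, a finite share of the nonzero eigenvalues equals $\pm1$.

\begin{table}[ht]
\centering
\begin{tabular}{c c c c}
\hline\hline
$\lambda$ & $n(\lambda)$ & present for & $q_\lambda$\\
\hline
$\pm1$ & $2$ & $\tau>3/2$ & $b$\\
$\pm\sqrt2$ & $3$ & $\tau>5/3$ & $b(1+3b)/2$\\
$\pm\sqrt3$ & $4$ & $\tau>7/4$ & $b(1+b)(1+2b)/3$\\
$(\pm1\pm\sqrt5)/2$ & $4$ & $\tau>7/4$ & $b^2(1+2b)$\\
\hline
\end{tabular}
\caption{All $\delta$-peaks of the limit law for $\tau\le9/5$. Here $b=2-\tau$.}
\label{thresholds}
\end{table}

In the proof we work on the tree associated with $\pi$. The threshold enters through the identity
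\begin{equation}
a-b\gamma_k=(2-a)(1-bk). \label{exponent}
\end{equation}

\subsection{Existence of the peaks}

If $u$ and $v$ are adjacent, the \emph{branch} of $v$ through $u$ is the component of $u$ after the edge $uv$ is removed, rooted at $u$. The \emph{density} of a class of subtrees with $k$ nodes is $Z/k$ times the expected number of them that contain the root.

Consider a property that a branch of the root has with probability $1-y$. We count the copies of a finite tree $T$ all of whose outgoing branches have this property. The expected number of such embeddings that send a given node $v_0\in T$ to the root is
\begin{equation}
f^{(d_{v_0})}(1-y)\prod_{v\neq v_0}\frac{f^{(d_v)}(1-y)}{f'(1)}=\frac1Z\prod_{v\in T}\Psi_{d_v}(s+\theta y).
\end{equation}
Here we used Eq.~(\ref{gf}), and the powers of $\theta$ cancel because $\sum_vd_v=2(k-1)$. Summing over $v_0$ and dividing by $|{\rm Aut}\,T|$, we find that these copies have density
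\begin{equation}
W(T)\,(s+\theta y)^{-\gamma_k}. \label{count}
\end{equation}

The choice $y=1$ counts isolated copies of $T$. Each isolated tree with eigenvalue $\lambda$ contributes at least its density to $m_s(\{\lambda\})$. By Eq.~(\ref{rate}),
\begin{equation}
m(\{\lambda\})\ge A_\lambda\left(s+s^{-b}\right)^{-\gamma_n}-2s^a/a.
\end{equation}
The first term is of order $s^{b\gamma_n}$. If $bn<1$, Eq.~(\ref{exponent}) shows that it dominates as $s\to0$. Hence $\rho_a(\{\lambda\})>0$.

\subsection{A sum rule and the absence of other peaks}

All eigenvectors below are square-summable and have eigenvalue $\lambda$. Call a rooted tree \emph{resonant} if it has an eigenvector that is nonzero at the root, and \emph{pinned} if some branch of its root is resonant. We need four properties of the set $S$ in (F3). They are implicit in section 2 of \cite{Salez20}, and we include short proofs.

(i) \emph{If $v$ has a resonant branch, then $v\notin S$.} Let $g$ be the eigenvector of that branch, equal to $1$ at its root and extended by zero. Then $(\bm C-\lambda)g$ is the unit vector at $v$. By self-adjointness, it is orthogonal to every eigenvector.

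(ii) \emph{Attaching or removing a pinned branch does not change which of the other nodes lie in $S$.} By (i), eigenvectors vanish at the root $u$ of a pinned branch, so they restrict to eigenvectors of the smaller tree. Conversely, extend an eigenvector of the smaller tree by zero. Adding a multiple of the eigenvector of a resonant branch of $u$ restores the eigenvalue equation at $u$.

(iii) \emph{A node lies in $\partial S$ if and only if it has at least two resonant branches.} If $v\in\partial S$, some eigenvector vanishes at $v$ but not at one of its neighbours. Its values at the neighbours sum to zero, so two of them are nonzero, and the corresponding branches are resonant. Conversely, two resonant branches give an eigenvector $g_1-g_2$, while $v\notin S$ by (i).

(iv) \emph{If $v\in S$, a neighbour $u$ lies outside $S$ if and only if the branch of $v$ through $u$ is pinned.} This follows from (iii) in one direction and from (i) in the other.

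Let $r$ be the probability that a branch of the root is resonant, and $y$ the probability that it is not pinned. Put $U=s+\theta r$ and $V=s+\theta y$. Since $y=f'(1-r)/f'(1)$, Eq.~(\ref{gf}) gives
\begin{equation}
V=s+U^{-b}. \label{UV}
\end{equation}
Let $w_k$ be the density of components of $S$ with $k$ nodes. By (F3), $w_k=0$ for $k<n$. The components are finite trees, so the mass transport principle, which allows us to average over the position of the root within a component, yields
\begin{equation}
Z\,\Prob(o\in S)=\sum_kkw_k,\qquad Z\,\E[\deg_So\,;\,o\in S]=\sum_k2(k-1)w_k. \label{mtp}
\end{equation}
Both $sU^{-b}$ and $s(U-s)$ lie in $[0,s^a]$. Property (iii) therefore gives
\begin{equation}
Z\,\Prob(o\in\partial S)=Z\left[1-f(1-r)-rf'(1-r)\right]=\Psi(U)-\Psi(s)-(U-s)U^{-b}=\frac baU^a+O(s^a). \label{boundary}
\end{equation}

The key step is to express $U^a$ through the densities $w_k$. Let $\chi_d$ be the probability that a root joined to $d$ independent branches, each conditioned not to be pinned, is resonant. Since $\lambda\neq0$, we have $\chi_0=0$. We condition on the number of unpinned branches, first at the root of the whole tree and then at the root of a branch. By (ii), (iv) and Eq.~(\ref{gf}),
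\begin{align}
Z\,\Prob(o\in S,\ \deg_So=d)&=\frac{(\theta y)^d}{d!}\Psi_d(V)\chi_d\qquad(d\ge1),\\
U-s=\theta r&=\sum_{d\ge1}\frac{(\theta y)^d}{d!}\Psi_{d+1}(V)\chi_d.
\end{align}
The probabilities $\chi_d$ depend on the arithmetic of $\lambda$. Scale invariance eliminates them, because $V\Psi_{d+1}(V)=(d-a)\Psi_d(V)$. Together with Eq.~(\ref{mtp}), this gives the exact relation
\begin{equation}
(U-s)V=Z\,\E[\deg_So-a\,;\,o\in S]=\sum_k\gamma_kw_k.
\end{equation}
By Eq.~(\ref{UV}), the left side equals $U^a+s(U-s)-sU^{-b}$, so
\begin{equation}
U^a=\sum_k\gamma_kw_k+O(s^a). \label{virial}
\end{equation}

Inserting Eqs.~(\ref{mtp}), (\ref{boundary}) and (\ref{virial}) in Eq.~(\ref{salez}), we find $m_s(\{\lambda\})=\sum_k(1-b\gamma_k/a)w_k+O(s^a)$. Equations (\ref{rate}) and (\ref{exponent}) turn this into the sum rule
\begin{equation}
\rho_a(\{\lambda\})=\sum_{k\ge n}(1-bk)\,w_k+O(s^a). \label{sumrule}
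\end{equation}
If $bn\ge1$, no term of the sum is positive. Letting $s\to0$ gives $\rho_a(\{\lambda\})=0$, which completes the proof of Eq.~(\ref{criterion}).

\subsection{The onset of a peak}

By (iv), all branches leaving a component of $S$ are pinned. Conversely, take a subtree with $n$ nodes and eigenvalue $\lambda$ whose outgoing branches are all pinned. Its eigenvector vanishes nowhere, since otherwise a smaller tree would have eigenvalue $\lambda$. By (ii) and (iv), this subtree is a component of $S$. Equation (\ref{count}) therefore gives
\begin{equation}
w_n=A_\lambda V^{-\gamma_n},\qquad w_k\le V^{-\gamma_k}\sum_{|T|=k}W(T). \label{wk}
\end{equation}
There are $(k-2)!/\prod_v(d_v-1)!$ labelled trees with given degrees. Extracting the coefficient of $z^{k-2}$ in $(1-z)^{-kb}$, we get
\begin{equation}
\sum_{|T|=k}W(T)=\frac{(kb)_{k-2}}{k!}\le4^k. \label{cayley}
\end{equation}
As $\epsilon\to0$, we have $nb\to1$ and $\gamma_n\to n-1$. Hence $q_\lambda$ has a positive limit, which is at most $(n-1)(n-2)!/n!=1/n$.

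Now fix a small $\epsilon>0$. Below, $C_1$ and $C_2$ are positive constants that depend only on $\lambda$. We know that $\rho_a(\{\lambda\})>0$. For all small $s$, Eq.~(\ref{sumrule}) then implies
\begin{equation}
\epsilon w_n\ge\tfrac12\rho_a(\{\lambda\})+\sum_{k>n}(bk-1)w_k. \label{dominance}
\end{equation}
For $k>n$ we have $bk-1=b(k-n)-\epsilon\ge\gamma_k/C_1>0$, so $\sum_{k>n}\gamma_kw_k\le C_1\epsilon w_n$.

We next show that $U$ stays in a compact subset of $(0,\infty)$ as $s\to0$. By Eq.~(\ref{dominance}), $w_n$ is bounded away from zero. Hence $V$ is bounded above, and $U$ is bounded away from zero by Eq.~(\ref{UV}). Equations (\ref{UV}), (\ref{virial}) and (\ref{wk}) also give
\begin{equation}
U^a\le(\gamma_n+C_1\epsilon)A_\lambda U^{b\gamma_n}+O(s^a),
\end{equation}
which bounds $U$ above because $b\gamma_n<a$.

Let $s\to0$ along a sequence for which $U\to u$. Then $V\to u^{-b}$ and $w_n\to w=A_\lambda u^{b\gamma_n}$. Equation (\ref{virial}) becomes $u^a=\gamma_nw(1+\eta)$, that is,
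\begin{equation}
u^{(2-a)\epsilon}=q_\lambda(1+\eta),\qquad \eta=\lim\frac{\sum_{k>n}\gamma_kw_k}{\gamma_nw_n}=O(\epsilon). \label{fixed}
\end{equation}
Since the limit of $q_\lambda$ is at most $1/2$, it follows that $u\le e^{-C_2/\epsilon}$ for small $\epsilon$.

This bound improves the estimate of the larger components. By Eqs.~(\ref{wk}) and (\ref{cayley}),
\begin{equation}
\limsup\sum_{k>n}\frac{kw_k}{w_n}\le\frac1{A_\lambda}\sum_{k>n}k\,4^ku^{b(2-a)(k-n)}=o(\epsilon).
\end{equation}
Thus $\eta=o(\epsilon)$, and Eq.~(\ref{fixed}) gives $u^a\sim q_\lambda^{\nu/\epsilon}$. The terms $k>n$ are also negligible in Eq.~(\ref{sumrule}), so $\rho_a(\{\lambda\})\sim\epsilon w\sim\epsilon u^a/(n-1)$. This proves Eq.~(\ref{onset}).

\section{Final remarks} \label{final}

For degree exponents between one and two, a diverging mean degree does not produce a mean-field spectrum. Most eigenvalues vanish, and typical nonzero eigenvalues remain of order one. Their law $\rho_a$ is the same for power laws with a growing cutoff, for independent degrees with infinite mean, and for the multi-scale model. By Eq.~(\ref{rate}), it can be computed with a controlled error from the resolvent equations for the explicit degree distribution $\pi$.

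For the two families of table \ref{examples}, the results take a simple form in terms of the variance exponent $\alpha>2$ of Metz and Silva. The fraction of nonzero eigenvalues is of order $c^{-(1-2/\alpha)}$. Their integrated tail corresponds to $\beta=3-4/\alpha$, which lies between $1$ and $3$. The surviving $\delta$-peaks are the nonzero eigenvalues of trees with fewer than $\alpha-1$ nodes. These families thus undergo a transition at every integer $\alpha\ge3$, since the path with $n$ nodes has a largest eigenvalue that no smaller tree shares \cite{note}. Borel networks, with $\alpha=3$, lie at the first transition.

Theorems 2 and 3 show that $\rho_a$ always has a continuous part with full support. We have not determined whether this part is absolutely continuous, and Eq.~(\ref{tail}) concerns only the integrated density. The extreme eigenvalues and the effect of random couplings are also outside our results.

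\end{document}
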